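\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}

\def\gp{\mathcal{GP}}
\def\cov{\mathrm{Cov}}
\def\mean{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\im{\mathrm{i}}
\def\x{\mathbf{x}}
\def\xb{\tilde{\mathbf{x}}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\h{\mathbf{h}}
\def\e{\mathbf{e}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bu{\mathbf{u}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\w{\boldsymbol{\omega}}
\def\bzeta{\boldsymbol{\zeta}}
\def\balpha{\boldsymbol{\alpha}}
\def\attr{\mathbf{attr}}
\def\shap{\mathbf{shap}}
\def\app{\mathbf{app}}

\title{Explainable Learning with Rough Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

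\begin{document}
\maketitle

\begin{abstract}
Feature attribution explains a prediction by dividing it among the input features. Butler, Feng and Djuri\'c showed that the integrated gradients of a Gaussian process (GP) are again GPs, provided that the kernel is twice continuously differentiable. In this work, we determine how much regularity is really needed. Their conclusions hold for kernels, stationary or not, whose second derivatives blow up on the diagonal at any integrable rate, and they can fail at every non-integrable rate. For stationary kernels we give necessary and sufficient conditions. The attributions exist and are locally square integrable exactly when the spectral measure integrates $\omega_{(2)}^2/\omega_{(1)}$, where $\omega_{(1)}\ge\omega_{(2)}$ are the two largest absolute coordinates of the frequency. Under this condition they are the limit of Shapley values of subdivided features. When it fails, every consistent linear approximation diverges. We also find the exact Sobolev regularity of the attributions. For Mat\'ern kernels, the earlier requirement $\nu>1$ becomes $\nu>1/2$ in the radial case and $\nu>1/4$ in the product case, and both thresholds are sharp.
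\end{abstract}

\noindent\textbf{Keywords:} explainable AI, feature attribution, Gaussian processes, integrated gradients, Shapley values

\tableofcontents

\section{Introduction}
Machine learning models now inform decisions in medicine, science and engineering, and those who act on a prediction often want to know which inputs were responsible for it. A common answer in explainable artificial intelligence (XAI) is \emph{feature attribution}, which divides the difference between a prediction and a reference prediction among the input features. The two standard ways of making the division are the Shapley value \citep{shapley}, built from finite differences of the model, and integrated gradients (IG) \citep{sundararajan}, built from its derivatives.

A model learned by Gaussian process regression (GPR) is random, and so are its attributions. \citet[Theorem 1]{butler} proved that if a Gaussian process (GP) has a $C^1$ mean and a $C^2$ kernel, then each IG attribution is a GP with explicit mean and covariance, and the attributions sum to the change in the prediction. These hypotheses force the model to be differentiable in mean square. They leave out the usual models of rough functions, including Mat\'ern kernels with $\nu\le1$, every powered exponential kernel except the squared exponential, and fractional Brownian fields.

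In this paper, we ask exactly which GPs have IG attributions. Differentiability turns out to be unnecessary. For stationary models the answer is not determined by smoothness alone, since it depends on whether the high frequencies of the model involve several features at once.

\subsection{Related Work}
The closest result is the theorem of \citet{butler}. \citet{seitz} studies IG for variational GPs with non-Gaussian likelihoods, also with twice differentiable kernels, and \citet{chau} study Shapley values of GPs with finitely many players. IG is the diagonal formula of \citet{aumann}, who showed that it is a limit of Shapley values for $C^1$ games. Recent uses of this limit in XAI keep the $C^1$ assumption \citep{belahcen,stiller}, and \citet{belahcen} explicitly leave non-smooth models outside their convergence theorem. Our definition of attributions for non-smooth models, which integrates first and differentiates afterwards, is an idea of \citet{mertens80,mertens88}.

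Line integrals of GP gradients are also used in spatial statistics, under the name wombling \citep{banerjee}. \citet{halder} compute their variances for the squared exponential kernel and for Mat\'ern kernels with $\nu=3/2$ and $5/2$. In probability theory, it is known that some distribution-valued Gaussian fields can be restricted to subspaces or integrated over simplices \citep{lodhia,cao,chandra}. For isotropic power-law spectra, the exponent $1/2$ below is the one that this theory suggests. The gain of half a derivative behind it is familiar from averaging lemmas \citep{golse}. Our results for product kernels have analogues in the line integrals of the Brownian sheet \citep{cairoli} and in the threshold $1/4$ for the L\'evy area of fractional Brownian motion \citep{coutin}. The regularity of GP samples themselves is characterized by \citet{dacosta} and \citet{henderson}. To our knowledge, the criterion \eqref{eq:Is} for general stationary kernels, the optimal condition in Theorem \ref{thm:general}, and the convergence of Shapley values under these conditions are new.

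\subsection{Contributions}
Theorem \ref{thm:general} contains the theorem of \citet{butler}. It replaces continuity of the second derivatives of the kernel by an integrable bound on their singularity, shows that integrability cannot be relaxed, and gives the joint law of all attributions.

Theorem \ref{thm:stationary} settles the stationary case. It gives necessary and sufficient conditions for the attributions to exist, to have any prescribed Sobolev regularity, and to be the limit of Shapley values. Its negative statements apply to every consistent linear approximation of IG, so they do not depend on our choice of definition.

We then show that noisy observations never change the answer, derive the covariance matrix of the attributions for every radial kernel that admits them, and find the exact thresholds for several common families.

\section{The Feature Attribution Problem}
Fix a baseline $\xb\in\R^D$, where $D\ge2$. For an input $\x$, we always write $\h=\x-\xb$, and likewise $\h'=\x'-\xb$. The IG attributions of a function $F\in C^1(\R^D)$ are
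\begin{equation}\label{eq:IG}
attr_i(\x|F)=h_i\int_0^1\frac{\partial F}{\partial x_i}(\xb+t\h)\,dt,\qquad i=1,\dots,D.
\end{equation}
They are \emph{complete}, meaning that they sum to $F(\x)-F(\xb)$.

\medskip\noindent\textbf{Notation:}
The vector of all $D$ attributions is $\attr(\x|F)$. We write $\odot$ for the entrywise product, $\one$ for the vector of ones, $\e_i$ for the coordinate vectors, $|\cdot|$ for the Euclidean norm and $\im$ for the imaginary unit. The set $U=\xb+(-R,R)^D$ is a cube of any fixed size $R>0$, and $H^s(U)$ is the $L^2$ Sobolev space of order $s\ge0$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{Motivation: A Single Frequency}
Consider the plane wave $F_{\w}(\x)=e^{\im\w^\top(\x-\xb)}$. By \eqref{eq:IG}, its attribution vector is
\begin{equation}\label{eq:zeta}
\bzeta(\x,\w)=\im\,(\h\odot\w)\,\chi(\h^\top\w),\qquad \chi(y)=\int_0^1e^{\im ty}\,dt .
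\end{equation}
The gradient of the wave has squared length $|\w|^2$. Its attributions are this large only if the path runs almost parallel to the wave fronts, which happens for a fraction of about $1/|\w|$ of all directions. On average, the squared attributions should therefore be at most of order $|\w|$. They can be much smaller: if only one coordinate of $\w$ is nonzero, completeness gives $|\bzeta|\le2$. Lemma \ref{lem:wave} will show that the correct order at high frequencies is
\begin{equation}\label{eq:W}
W(\w)=1+\frac{\omega_{(2)}^2}{\omega_{(1)}},
\end{equation}
where $\omega_{(1)}\ge\omega_{(2)}$ are the two largest of $|\omega_1|,\dots,|\omega_D|$. We set $W(\zero)=1$.

\subsection{Integrated Gradients without Gradients}
Throughout, $F\sim\gp(m,k)$ with $m$ and $k$ continuous. Integrals of $F$ are taken in mean square, and a deterministic continuous function is the case $k=0$. For a given input $\x$, put
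$$
f(\bu)=F(\xb+\h\odot\bu),\qquad G(\bu)=\int_0^1f(t\one+\bu)\,dt .
$$
Thus $G(\bu)$ is the average prediction along a shifted copy of the path from $\xb$ to $\x$.

\begin{definition}\label{def:attr}
$F$ is \emph{attributable} at $\x$ if there is a random vector $\mathbf A$ such that
$$
\mean\,\big|G(\bu)-G(\zero)-\mathbf A^\top\bu\big|^2=o(|\bu|^2)\quad\text{as }\bu\to\zero .
$$
In this case we set $\attr(\x|F)=\mathbf A$.
\end{definition}

If $m\in C^1$ and $k\in C^2$, then $F$ is continuously differentiable in mean square, and differentiating under the integral recovers \eqref{eq:IG}. The definition therefore agrees with that of \citet{butler} wherever theirs applies. It is linear in $F$ and invariant under rescaling of the features.

\subsection{Shapley Values and Other Approximations}
There is a second way to attribute without derivatives. Split each feature into $n$ players, and let a coalition with $B_j$ players from feature $j$ be worth $f(\mathbf B/n)-f(\zero)$. Denote by $shap^n_i(\x|F)$ the total Shapley value of the players from feature $i$. Giving the players independent uniform arrival times \citep{owen} shows that
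\begin{equation}\label{eq:shap}
shap_i^n(\x|F)=n\,\mean_{T,\mathbf B}\left[f\Big(\frac{\mathbf B+\e_i}{n}\Big)-f\Big(\frac{\mathbf B}{n}\Big)\right].
\end{equation}
Here $T$ is uniform on $[0,1]$ and, given $T$, the $B_j$ are independent $\mathrm{Binomial}(n-\delta_{ij},T)$ variables. The vector $\shap^n$ is defined for every model, and it is complete by the efficiency of the Shapley value.

More generally, a \emph{consistent linear approximation} is a sequence of rules $\app^n(\x|F)=\int F\,d\mathbf M_{n,\x}$ such that $\app^n(\x|F)\to\attr(\x|F)$ for every $\x$ and every deterministic $F\in C^\infty$. Each $\mathbf M_{n,\x}$ is a finite, compactly supported $\R^D$-valued measure that depends measurably on $\x$. The sequence $\shap^n$ is an example, by the law of large numbers. Other examples are quadrature of \eqref{eq:IG} with finite differences, and IG applied to a mollified model.

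\section{Gaussian Process Regression}
In GPR we observe $y_n=F(\x_n)+\varepsilon_n$ for $n=1,\dots,N$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma^2>0$. We write $\y=[y_n]$, $\mathbf m=[m(\x_n)]$, $\mathbf k(\x)=[k(\x,\x_n)]$ and $\mathbf K=[k(\x_n,\x_{n'})]$, and refer to \citet{rasmussen} for background.

\subsection{Covariance Functions}
We use two classes of kernels. The first is described by its singularity on the diagonal. Let $g:(0,\infty)\to(0,\infty)$ be non-increasing. A kernel belongs to $\mathcal K(g)$ if $k\in C^1(\R^D\times\R^D)$, the derivatives $k_{ij}=\partial_{x_j'}\partial_{x_i}k$ exist and are continuous for $\x\neq\x'$, and on each bounded set
$$
|k_{ij}(\x,\x')|\le C\,g(|\x-\x'|),\qquad \x\ne\x'.
$$
Every $C^2$ kernel belongs to $\mathcal K(1)$.

The second class consists of all continuous stationary kernels. By Bochner's theorem, these have the form
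$$
k(\x,\x')=\int e^{\im\w^\top(\x-\x')}\,S(d\w)
$$
for a finite symmetric measure $S$, called the spectral measure. We do not assume that $S$ has a density.

\subsection{Limits of Gaussian Variables}
Two elementary lemmas reduce our problem to second moments. Both are proved in Appendix \ref{app:gauss}.

\begin{lemma}[Attributions are Gaussian and complete]\label{lem:basic}
The attributions of a GP, at all points where it is attributable, are jointly Gaussian with its values. At each such point, $\sum_i attr_i(\x|F)=F(\x)-F(\xb)$ almost surely.
\end{lemma}

\begin{lemma}[Large variance forces large samples]\label{lem:anti}
Let $(X_\theta)$ be a jointly measurable family of centered Gaussian variables indexed by a $\sigma$-finite measure space, and let $Y=\int X_\theta^2\,d\theta$. Then $\prob(Y\le M)^3\le 8M/\mean Y$ for all $M>0$. In particular, $\mean Y=\infty$ implies $Y=\infty$ almost surely.
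\end{lemma}

\section{Attributions in Rough GPR Models}
We now state the two main theorems, and then specialize them to common kernels.

\begin{theorem}[Integrable singularities preserve Gaussian attributions]\label{thm:general}
Let $F\sim\gp(m,k)$, where $m\in C^1(\R^D)$, $k\in\mathcal K(g)$ and $\int_0^1g(r)\,dr<\infty$. Then $F$ is attributable at every $\x$, and $\shap^n(\x|F)\to\attr(\x|F)$ in mean square. The attributions form an $\R^D$-valued GP with means and cross-covariances
\begin{align}
\mu_i(\x)&=h_i\int_0^1\frac{\partial m}{\partial x_i}(\xb+t\h)\,dt,\label{eq:mu}\\
\kappa_{ij}(\x,\x')&=h_ih_j'\int_0^1\!\!\int_0^1k_{ij}(\xb+t\h,\xb+t'\h')\,dt\,dt'.\label{eq:kappa}
\end{align}
The last integral converges absolutely if $h_ih_j'\neq0$, and $\kappa_{ij}=0$ otherwise. The attributions are complete:
$$
\sum_{i=1}^Dattr_i(\x|F)=F(\x)-F(\xb)\quad\text{almost surely.}
$$
Conversely, if $\int_0^1g(r)\,dr=\infty$, there is a kernel $k\in\mathcal K(g)$ such that $\gp(0,k)$ is not attributable at any input that differs from $\xb$ in two or more features.
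\end{theorem}

The theorem of \citet{butler} follows by taking $g=1$ and $i=j$. The proof rests on one observation: both IG and \eqref{eq:shap} spread feature $i$ uniformly over its range, so the singularity is always integrated against a bounded density. The details are in Appendix \ref{app:general}, and the converse is in Appendix \ref{app:sharp}.

Theorem \ref{thm:general} is optimal among conditions on the size of the singularity, but an individual kernel can violate its hypotheses and still have attributions. For stationary kernels we can decide every case. With $W$ as in \eqref{eq:W}, define
\begin{equation}\label{eq:Is}
I_s=\int(1+|\w|)^{2s}\,W(\w)\,S(d\w),\qquad s\ge0 .
\end{equation}

\begin{theorem}[Exact conditions for stationary GPs]\label{thm:stationary}
Let $F\sim\gp(0,k)$, where $k$ is any continuous stationary kernel.
\begin{enumerate}
\item[(a)] \textbf{Existence.} $F$ is attributable at $\x$ if and only if $\int|\bzeta(\x,\w)|^2S(d\w)<\infty$. On the set of such inputs, the attributions are complete and form a centered $\R^D$-valued GP with
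\begin{equation}\label{eq:kappaS}
\kappa_{ij}(\x,\x')=\int\zeta_i(\x,\w)\,\overline{\zeta_j(\x',\w)}\,S(d\w).
\end{equation}
At any other input, $|\app^n(\x|F)|\to\infty$ in probability for every consistent linear approximation.

\item[(b)] \textbf{Regularity.} For each $s\ge0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $I_s<\infty$;
\item[(ii)] $F$ is attributable almost everywhere in $U$, and $\mean\|\attr(\cdot|F)\|^2_{H^s(U)}<\infty$;
\item[(iii)] $F$ is attributable almost everywhere in $U$, and $\attr(\cdot|F)\in H^s(U)$ with positive probability.
\end{enumerate}

\item[(c)] \textbf{Approximation.} If $I_0<\infty$, then
$$
\mean\|\shap^n(\cdot|F)-\attr(\cdot|F)\|_{L^2(U)}^2\to0 .
$$
If $I_0=\infty$, then $\|\app^n(\cdot|F)\|_{L^2(U)}\to\infty$ in probability for every consistent linear approximation, including $\shap^n$.
\end{enumerate}
\end{theorem}

For comparison, a stationary kernel is $C^2$ exactly when $\int|\w|^2dS<\infty$. The condition $I_0<\infty$ never asks for more than a first moment. Part (c) says that Shapley values converge in $L^2(U)$ whenever any consistent linear approximation does. The proof is in Appendices \ref{app:waves} and \ref{app:stationary}.

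The next corollary carries both theorems over to a trained model.

\begin{coro}[Attributions of the GPR posterior]\label{cor:post}
For any continuous $m$ and $k$ and any data, the posterior is attributable at $\x$ if and only if the prior is. Let $\mu_i$ and $\kappa_{ij}$ be the prior means and cross-covariances of the attributions, and let $\mathbf c_i(\x)=[attr_i(\x|k(\cdot,\x_n))]_{n=1}^N$. Then the posterior attributions are jointly Gaussian, with
\begin{align*}
\mean(attr_i(\x)\mid\y)&=\mu_i(\x)+\mathbf c_i(\x)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}(\y-\mathbf m),\\
\cov(attr_i(\x),attr_j(\x')\mid\y)&=\kappa_{ij}(\x,\x')-\mathbf c_i(\x)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf c_j(\x').
\end{align*}
The statements on convergence, divergence and regularity in both theorems hold for the posterior whenever they hold for the prior.
\end{coro}

\subsection{Radial and ARD Kernels}
Let $k(\x,\x')=\phi(|\mathbf L^{-1}(\x-\x')|)$, where $\mathbf L=\mathrm{diag}(\ell_1,\dots,\ell_D)$ holds the length-scales used in automatic relevance determination (ARD). For $\x\ne\xb$, define
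$$
r=|\mathbf L^{-1}\h|,\qquad \alpha_i=\frac{h_i^2}{\ell_i^2r^2},\qquad \psi(r)=\phi(0)-\phi(r),\qquad V(r)=2r\int_0^r\frac{\psi(\tau)}{\tau^2}\,d\tau .
$$

\begin{coro}[Radial kernels lose half a derivative]\label{cor:radial}
For $F\sim\gp(0,k)$ with such a kernel, the following are equivalent:
\begin{enumerate}
\item[(i)] $F$ is attributable at some input that differs from $\xb$ in at least two features;
\item[(ii)] $F$ is attributable everywhere;
\item[(iii)] $V(1)<\infty$;
\item[(iv)] $\int|\w|\,dS<\infty$.
\end{enumerate}
When they hold, $\shap^n(\x|F)\to\attr(\x|F)$ in mean square at every $\x$, and
\begin{equation}\label{eq:radial}
\cov\big(\attr(\x|F)\big)=2\psi(r)\,\balpha\balpha^\top+V(r)\big(\mathrm{diag}(\balpha)-\balpha\balpha^\top\big).
\end{equation}
The attributions then lie in $H^s(U)$ almost surely if and only if $\int|\w|^{2s+1}dS<\infty$. If this holds for some $s>0$, then almost every sample of the continuous version of $F$ is attributable, as a deterministic function, for all baselines and inputs simultaneously.
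\end{coro}

The first term of \eqref{eq:radial} is the uncertainty about the total $F(\x)-F(\xb)$. The second annihilates $\one$ and is the uncertainty about how the total is divided. Only the second term can diverge. For the ARD squared exponential kernel, the diagonal of \eqref{eq:radial} is the function $B_i$ of \citet{butler}. For Mat\'ern $3/2$, $V$ is the wombling variance of \citet{halder}.

\subsection{Product Kernels}
A product of one-dimensional Mat\'ern kernels of order $\nu>0$ has, after rescaling the features, a spectral density proportional to $\prod_j(1+\omega_j^2)^{-\nu-1/2}$. Its high frequencies lie mostly near the coordinate axes, where $W$ is small.

\begin{coro}[Product Mat\'ern kernels]\label{cor:product}
Let $F\sim\gp(0,k)$ with such a kernel. If $\nu\le1/4$, then $F$ is not attributable at any input that differs from $\xb$ in two or more features. If $\nu>1/4$, then $F$ is attributable everywhere, and the attributions lie in $H^s(U)$ almost surely if and only if $s<\min(\nu,2\nu-\tfrac12)$.
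\end{coro}

Both corollaries are derived in Appendix \ref{app:models}.

\subsection{Comments on Other GP Models}
If $k$ is a sum of stationary kernels that each involve one feature, then $W=1$ on the support of $S$. Hence $I_0<\infty$ however rough the components are.

Theorem \ref{thm:general} covers the nonstationary fractional Brownian kernel $\frac12(|\x|^{2H}+|\x'|^{2H}-|\x-\x'|^{2H})$ for $1/2<H<1$, with $g(r)=r^{2H-2}$. By the product and chain rules, its hypotheses are preserved under sums and products of kernels, multiplication of $F$ by a $C^1$ function, and warping of the inputs by a $C^1$ diffeomorphism.

\section{Examples}
\subsection{Mat\'ern and Powered Exponential Kernels: Exact Thresholds}
The spectral measure of the radial Mat\'ern kernel has finite moments precisely of the orders below $2\nu$. That of $\phi(r)=e^{-r^\gamma}$, for $0<\gamma<2$, is a stable law, with finite moments precisely of the orders below $\gamma$. Corollaries \ref{cor:radial} and \ref{cor:product} therefore give the following table.

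\begin{center}
\begin{tabular}{llll}
\hline
Kernel & $k\in C^2$ & Attributable everywhere & Attributions in $H^s(U)$\\
\hline
Radial Mat\'ern & iff $\nu>1$ & iff $\nu>1/2$ & iff $s<\nu-1/2$\\
Product Mat\'ern & iff $\nu>1$ & iff $\nu>1/4$ & iff $s<\min(\nu,2\nu-1/2)$\\
$e^{-r^\gamma}$, $0<\gamma<2$ & never & iff $\gamma>1$ & iff $s<(\gamma-1)/2$\\
\hline
\end{tabular}
\end{center}

The case $\nu=1/2$ shows that smoothness does not decide existence. The kernels $e^{-|\x-\x'|}$ and $e^{-\sum_j|x_j-x_j'|}$ have increments of comparable variance in every direction. The second is attributable everywhere, whereas the first is not attributable once two features have changed.

\subsection{Random Features: A Divergent Approximation}
A random feature GP replaces $S$ by $M$ frequencies $\w_1,\dots,\w_M$ drawn independently from $S/S(\R^D)$. It is smooth, so it always has attributions. Given the frequencies, their total prior variance is $S(\R^D)M^{-1}\sum_l|\bzeta(\x,\w_l)|^2$. By the strong law of large numbers, this tends to $\int|\bzeta|^2dS$, whether or not the integral is finite. For the radial exponential kernel, and an input with two or more changed features, these prior error bars grow without bound as frequencies are added.

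\section{Conclusion}
Gaussian attributions do not require a differentiable model. They exist whenever the second derivatives of the kernel have an integrable singularity, and for stationary kernels the single weight $W$ determines their square integrability, their regularity and their approximation by Shapley values. When a stationary prior has no attributions, neither a finite noisy data set nor a different linear approximation can supply them. We have not found an equally explicit necessary and sufficient condition for an individual nonstationary kernel.

\appendix
\section{Proofs}
Section \ref{app:gauss} collects facts about Gaussian variables, and Section \ref{app:general} proves the direct part of Theorem \ref{thm:general}. Section \ref{app:waves} contains two estimates for plane waves, from which Section \ref{app:stationary} derives Theorem \ref{thm:stationary}. Section \ref{app:post} treats the posterior.

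We use two standard facts about Sobolev spaces on a cube \citep{mclean}. First, if $s=(1-\theta)s_0+\theta s_1$ with $s_0,s_1\ge0$ and $0<\theta<1$, then
\begin{equation}\label{eq:interp}
\|v\|_{H^s}\le C\|v\|_{H^{s_0}}^{1-\theta}\|v\|_{H^{s_1}}^{\theta}.
\end{equation}
Second, $H^s(U)$ embeds compactly and densely in $L^2(U)$ for $s>0$. By the spectral theorem, there are a real orthonormal basis $(\varphi_l)$ of $L^2(U)$ and weights $\gamma_l>0$ such that
\begin{equation}\label{eq:basis}
\|v\|_{H^s}^2=\sum_l\gamma_l\,|\langle v,\varphi_l\rangle|^2\qquad\text{for all }v\in L^2(U),
\end{equation}
where both sides are infinite if $v\notin H^s(U)$. For $s=0$ this is Parseval's identity.

\subsection{Gaussian Variables}\label{app:gauss}
Let $\mathcal G$ be the closed span in $L^2(\prob)$ of the constants and the values of $F$. Its elements are jointly Gaussian, and it is separable because $k$ is continuous. Let $(\xi_l)$ be an orthonormal basis of its centered part. A measurable map $\x\mapsto X(\x)\in\mathcal G$ has the jointly measurable version $\mean X(\x)+\sum_l\xi_l\,\mean(\xi_lX(\x))$, and we always work with such versions.

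\begin{proof}[Proof of Lemma \ref{lem:basic}]
Each attribution is a mean-square limit of difference quotients of $G$, so it lies in $\mathcal G$. Moreover, $G(\tau\one)=\int_\tau^{1+\tau}f(t\one)\,dt$. The derivative of the left side at $\tau=0$ is the sum of the attributions. The derivative of the right side is $f(\one)-f(\zero)=F(\x)-F(\xb)$, by mean-square continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
The argument is standard. Let $p=\prob(Y\le M)$. A centered Gaussian variable $X$ with standard deviation $\tau>0$ satisfies $\prob(|X|\le p\tau/2)\le p/2$. Hence $\mean(X^2\,1_{Y\le M})\ge(p/2)^3\,\mean X^2$. Taking $X=X_\theta$ and integrating over $\theta$ gives $M\ge\mean(Y1_{Y\le M})\ge(p/2)^3\,\mean Y$.
\end{proof}

\subsection{Kernels with Integrable Singularities}\label{app:general}
\begin{proof}[Proof of Theorem \ref{thm:general}, direct part]
\emph{Step 1: averaged difference quotients.} For a compactly supported probability measure $\rho$ and $\delta\ne0$, put
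$$
X_i(\rho,\delta)=\int\frac{F(\p+\delta\e_i)-F(\p)}{\delta}\,\rho(d\p).
$$
Let $\bar\rho$ be the law of $\p+Z\delta\e_i$, where $\p\sim\rho$ and $Z$ is an independent uniform variable on $[0,1]$. The $i$th marginal of $\bar\rho$ has a bounded density, and we let $b$ be any bound for it. Since $g(|\p-\q|)\le g(|p_i-q_i|)$, we have
\begin{equation}\label{eq:UI}
\int_{|\p-\q|<\eta}|k_{ij}(\p,\q)|\,\bar\rho(d\p)\le 2Cb\int_0^\eta g(r)\,dr\qquad\text{for all }\eta>0 .
\end{equation}
Here $C$ depends only on $k$ and on a bounded set containing $\q$ and the support of $\bar\rho$.

Let $X_j(\rho',\delta')$ be a second such variable, with $\bar\rho'$ defined using $\e_j$. We claim that
\begin{equation}\label{eq:moments}
\mean X_i(\rho,\delta)=\int\frac{\partial m}{\partial x_i}\,d\bar\rho,\qquad
\cov\big(X_i(\rho,\delta),X_j(\rho',\delta')\big)=\iint k_{ij}\,d\bar\rho\,d\bar\rho'.
\end{equation}
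The first formula is the fundamental theorem of calculus. Since $k\in C^1$, the same theorem shows that the covariance equals
$$
\iint\frac{\partial_{x_i}k(\p,\q+\delta'\e_j)-\partial_{x_i}k(\p,\q)}{\delta'}\,\bar\rho(d\p)\,\rho'(d\q).
$$
For fixed $\p$ and $\q$, the function $z\mapsto\partial_{x_i}k(\p,\q+z\delta'\e_j)$ is continuous on $[0,1]$ and continuously differentiable outside at most one point. Its derivative is bounded by $C|\delta'|\,g(|p_j-q_j-z\delta'|)$, which is integrable. Its increment is therefore the integral of its derivative. Fubini's theorem, justified by \eqref{eq:UI} with $\eta$ large, now gives \eqref{eq:moments}.

\emph{Step 2: a common limit.} Let $\rho_{\x}$ be the law of $\xb+T\h$ with $T$ uniform on $[0,1]$, and suppose $h_i\ne0$. Call a sequence $X_i(\rho_n,\delta_n)$ \emph{admissible for $(\x,i)$} if the measures $\bar\rho_n$ are supported in one bounded set, converge weakly to $\rho_{\x}$, and have $i$th marginal densities at most $1/|h_i|$.

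Let $(X_n)$ be admissible for $(\x,i)$ and $(X_n')$ for $(\x',j)$. Then, as $n,n'\to\infty$,
\begin{equation}\label{eq:limits}
\mean X_n\to\int\frac{\partial m}{\partial x_i}\,d\rho_{\x},\qquad
\cov(X_n,X'_{n'})\to\iint k_{ij}\,d\rho_{\x}\,d\rho_{\x'} .
\end{equation}
The first limit follows from weak convergence. For the second, multiply $k_{ij}$ by a continuous cutoff with values in $[0,1]$ that vanishes for $|\p-\q|\le\eta/2$ and equals $1$ for $|\p-\q|\ge\eta$. The product is continuous, so its integrals converge. By \eqref{eq:UI}, the cutoff changes each integral by at most $2C|h_i|^{-1}\int_0^\eta g$. The bound \eqref{eq:UI} also holds for $\rho_{\x}$, so the limiting integral converges absolutely and obeys the same error bound. Letting $\eta\to0$ proves \eqref{eq:limits}.

Take $(\x',j)=(\x,i)$, and apply \eqref{eq:limits} to the pairs of sequences $(X,X)$, $(X,X')$ and $(X',X')$. This gives $\mean|X_n-X'_{n'}|^2\to0$. Thus all admissible sequences for $(\x,i)$ converge in mean square to the same variable $X_i(\x)$. Step 3 shows that such sequences exist. Put $A_i=h_iX_i(\x)$ if $h_i\ne0$, and $A_i=0$ otherwise. By \eqref{eq:limits}, these variables have the moments \eqref{eq:mu} and \eqref{eq:kappa}.

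\emph{Step 3: attributability.} Write $\bu^{(i)}=(u_1,\dots,u_i,0,\dots,0)$, so that
$$
G(\bu)-G(\zero)=\sum_{i=1}^D\big(G(\bu^{(i)})-G(\bu^{(i-1)})\big).
$$
The $i$th term vanishes if $u_ih_i=0$. Otherwise it equals $u_ih_iX_i(\rho,u_ih_i)$, where $\rho$ is the law of $\xb+\h\odot(T\one+\bu^{(i-1)})$. Under $\bar\rho$, the $i$th coordinate is $\tilde x_i+h_i(T+Zu_i)$, which has density at most $1/|h_i|$. Every sequence $\bu\to\zero$ with $u_i\ne0$ therefore gives an admissible sequence. So the $i$th term is $u_i(A_i+o(1))$ in mean square, and $\attr(\x|F)=\mathbf A$. Gaussianity and completeness follow from Lemma \ref{lem:basic}.

\emph{Step 4: Shapley values.} If $h_i=0$, then $shap_i^n=0=A_i$. Otherwise \eqref{eq:shap} reads $shap_i^n=h_iX_i(\rho_n,h_i/n)$, where $\rho_n$ is the law of $\xb+\h\odot\mathbf B/n$. For $0\le l\le n-1$,
$$
\prob(B_i=l)=\binom{n-1}{l}\int_0^1t^l(1-t)^{n-1-l}\,dt=\frac1n .
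$$
Hence $(B_i+Z)/n$ is uniform on $[0,1]$. Also $\mathbf B/n-T\one\to\zero$ in probability. The sequence is admissible, so $shap_i^n\to A_i$ in mean square.
\end{proof}

\subsection{Attributions of a Plane Wave}\label{app:waves}
In this section, constants depend only on $D$, $R$ and $s$. We relabel the features so that $\Lambda=|\omega_1|=\omega_{(1)}$ and $\lambda=|\omega_2|=\omega_{(2)}$.

\begin{lemma}[IG of a plane wave]\label{lem:wave}
For each $s\ge0$, we have $\|\bzeta(\cdot,\w)\|^2_{H^s(U)}\asymp\Lambda^{2s}W(\w)$ when $\Lambda\ge1$. The norm is bounded when $\Lambda\le1$.
\end{lemma}

\begin{proof}
The last claim is clear from \eqref{eq:zeta}, so let $\Lambda\ge1$. Integration by parts shows that $\chi$ and all its derivatives are bounded by $3/(1+|y|)$. For $j\ge2$, any derivative of $\zeta_j$ of order $d$ in $\x$ is therefore bounded by $C\lambda\Lambda^d/(1+|\h^\top\w|)$. Integrating first in $h_1$ gives
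$$
\int_U(1+|\h^\top\w|)^{-2}\,d\x\le C/\Lambda .
$$
Thus $\|\zeta_j\|_{H^d}^2\le C\Lambda^{2d}\lambda^2/\Lambda$ for $j\ge2$. By completeness,
\begin{equation}\label{eq:zeta1}
\zeta_1=e^{\im\h^\top\w}-1-\sum_{j\ge2}\zeta_j ,
\end{equation}
so $\|\zeta_1\|_{H^d}^2\le C\Lambda^{2d}W$. This is the upper bound for integer $s$, and \eqref{eq:interp} extends it to all $s\ge0$.

We prove the lower bound first for $s=1$. Differentiating \eqref{eq:zeta1} in $x_1$ gives $\|\bzeta\|_{H^1}^2\ge c\Lambda^2$. Next,
$$
|\partial\zeta_2/\partial x_1|=|h_2|\,\lambda\Lambda\,|\chi'(\h^\top\w)| .
$$
Restrict to $|h_j|\le R/(2D)$ for $j\ge2$. As $h_1$ runs over $(-R,R)$, the number $\h^\top\w$ covers $(-R\Lambda/2,R\Lambda/2)$, which contains $(-R/2,R/2)$. Hence
$$
\|\bzeta\|_{H^1}^2\ge c\,\lambda^2\Lambda^2\cdot\frac1\Lambda\int_{-R/2}^{R/2}|\chi'(y)|^2\,dy\ge c\,\lambda^2\Lambda .
$$
The two bounds together give $\|\bzeta\|^2_{H^1}\ge c\Lambda^2W$.

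For other $s$, put $P(s)=\|\bzeta\|_{H^s}/(\Lambda^sW^{1/2})$. Take $s'=2$ if $s<1$ and $s'=0$ if $s>1$, so that $1=(1-\theta)s+\theta s'$ for some $\theta\in(0,1)$. By \eqref{eq:interp} and the upper bound at $s'$,
$$
c\le P(1)\le CP(s)^{1-\theta}P(s')^\theta\le CP(s)^{1-\theta}.
$$
So $P(s)$ is bounded below.
\end{proof}

Now let $\bzeta^n(\x,\w)=\shap^n(\x|F_{\w})$. A grid cannot distinguish frequencies that differ by a multiple of its sampling rate, so the estimate for $\bzeta^n$ must account for aliasing.

\begin{lemma}[Shapley values of a plane wave]\label{lem:shapwave}
Let $n\ge2$ and $\ba=\h\odot\w$. Let $\bb\in[-\pi n,\pi n)^D$ be congruent to $\ba$ modulo $2\pi n$ in each coordinate. Then
\begin{equation}\label{eq:shapbound}
|\zeta_j^n(\x,\w)|\le\frac{C|b_j|}{1+|\one^\top\bb|+|\bb|^2/n},\qquad j=1,\dots,D.
\end{equation}
Consequently, $\|\bzeta^n(\cdot,\w)\|^2_{L^2(U)}\le CW(\w)$ for all $\w$ and all $n\ge2$.
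\end{lemma}

\begin{proof}
Put $\theta_l=b_l/n$, $n_l=n-\delta_{jl}$, $p_l(t)=1-t+te^{\im\theta_l}$ and $q=|\bb|^2/n$. By \eqref{eq:shap} and the generating function of the binomial distribution,
$$
\zeta_j^n=n(e^{\im\theta_j}-1)J,\qquad J=\int_0^1Q(t)\,dt,\qquad Q=\prod_{l=1}^Dp_l^{\,n_l}.
$$
Since $n|e^{\im\theta_j}-1|\le|b_j|$, it suffices to bound $(1+|\one^\top\bb|+q)|J|$.

We have $|p_l|^2=1-4t(1-t)\sin^2(\theta_l/2)\le\exp(-4t(1-t)\theta_l^2/\pi^2)$ and $n_l\ge n/2$. Therefore $|Q(t)|\le\exp(-t(1-t)q/\pi^2)$, and
\begin{equation}\label{eq:Q}
|J|\le\int_0^1|Q(t)|\,dt\le\min(1,4\pi^2/q).
\end{equation}
It remains to bound $|\one^\top\bb||J|$. If $|\bb|>n/2$, then $|\one^\top\bb|\le\sqrt D|\bb|\le2\sqrt D\,q$, and \eqref{eq:Q} suffices. If $|\bb|\le n/2$, then $|p_l-1|\le|\theta_l|\le1/2$, so
$$
\Big|\frac{p_l'}{p_l}-\im\theta_l\Big|=\frac{|(e^{\im\theta_l}-1-\im\theta_l)-\im\theta_l(p_l-1)|}{|p_l|}\le3\theta_l^2 .
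$$
With $\beta=\sum_ln_l\theta_l=\one^\top\bb-\theta_j$, this gives $|Q'-\im\beta Q|\le3q|Q|$. Integrating over $[0,1]$ and using \eqref{eq:Q} yields $|\beta||J|\le2+12\pi^2$. Since $|\theta_j||J|\le1/2$, we obtain \eqref{eq:shapbound}.

For the second claim we may assume $\Lambda>0$. Let $j\ge2$ and fix $h_2,\dots,h_D$. While $a_1$ runs over an interval of length $2\pi n$, the number $b_1$ runs once through $[-\pi n,\pi n)$. By \eqref{eq:shapbound}, the integral of $|\zeta_j^n|^2$ in $a_1$ over such an interval is at most
$$
Cb_j^2\int_{\R}\frac{dy}{(1+|y|+b_j^2/n)^2}=\frac{2Cb_j^2}{1+b_j^2/n}\le C\min(\lambda^2,n),
$$
because $|b_j|\le|a_j|\le R\lambda$. The range $|a_1|<R\Lambda$ is covered by at most $1+R\Lambda/(\pi n)$ such intervals. Thus
$$
\int_{-R}^R|\zeta_j^n|^2\,dh_1\le\frac C\Lambda\Big(1+\frac\Lambda n\Big)\min(\lambda^2,n)\le C\Big(\frac{\lambda^2}\Lambda+1\Big).
$$
Integrating over $h_2,\dots,h_D$ settles the case $j\ge2$. The case $j=1$ follows because $\bzeta^n$ also satisfies \eqref{eq:zeta1}.
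\end{proof}

\subsection{Attributions of a Stationary GP}\label{app:stationary}
\begin{proof}[Proof of Theorem \ref{thm:stationary}]
Send each variable $F(\p)$ to the function $\w\mapsto F_{\w}(\p)$. This preserves inner products, so it extends to a real-linear isometry from the centered part of $\mathcal G$ onto a closed real subspace of the complex space $L^2(S)$. The isometry commutes with mean-square integrals. It sends $G(\bu)$ to $e^{\im\ba^\top\bu}\chi(\h^\top\w)$, where $\ba=\h\odot\w$, and it sends $\app^n(\x|F)$ to $\app^n(\x|F_{\w})$.

\emph{Part (a).} The function
$$
\w\mapsto|\bu|^{-1}\big(e^{\im\ba^\top\bu}-1-\im\ba^\top\bu\big)\chi(\h^\top\w)
$$
tends to zero pointwise as $\bu\to\zero$, and it is bounded by $2|\bzeta(\x,\w)|$. If $\bzeta(\x,\cdot)\in L^2(S)$, it tends to zero in $L^2(S)$ by dominated convergence. Each $\zeta_i(\x,\cdot)$ then lies in the closed range of the isometry, and $F$ is attributable, with $attr_i(\x|F)$ corresponding to $\zeta_i(\x,\cdot)$. This gives \eqref{eq:kappaS}, and Lemma \ref{lem:basic} gives Gaussianity and completeness.

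Conversely, if $F$ is attributable, the quotients $(G(\tau\e_i)-G(\zero))/\tau$ are bounded in mean square as $\tau\to0$. Their images converge pointwise to $\zeta_i(\x,\cdot)$, so $\zeta_i(\x,\cdot)\in L^2(S)$ by Fatou's lemma.

For a consistent linear approximation, $\app^n(\x|F_{\w})\to\bzeta(\x,\w)$ for every $\w$. By Fatou's lemma again,
\begin{equation}\label{eq:fatou}
\liminf_{n\to\infty}\mean|\app^n(\x|F)|^2\ge\int|\bzeta(\x,\w)|^2\,S(d\w).
\end{equation}
If the right side is infinite, Lemma \ref{lem:anti} gives $\prob(|\app^n(\x|F)|^2\le M)\to0$ for every $M$.

\emph{Part (b).} Since $S$ is finite, Lemma \ref{lem:wave} shows that
\begin{equation}\label{eq:equiv}
I_s<\infty\iff\int\|\bzeta(\cdot,\w)\|_{H^s(U)}^2\,S(d\w)<\infty .
\end{equation}
Write $\mathbf A=\attr(\cdot|F)$, and suppose first that $I_0=\infty$. Then (i) fails. If $F$ is attributable almost everywhere in $U$, then (a), Tonelli's theorem and \eqref{eq:equiv} give $\mean\|\mathbf A\|^2_{L^2}=\infty$. By Lemma \ref{lem:anti}, $\mathbf A\notin L^2(U)$ almost surely. So (ii) and (iii) fail as well.

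Now suppose that $I_0<\infty$. The same three facts show that $F$ is attributable almost everywhere in $U$ and that $\mean\|\mathbf A\|_{L^2}^2<\infty$. Each coefficient $\langle A_i,\varphi_l\rangle$ is then a Bochner integral in $\mathcal G$. It is a centered Gaussian variable, and its image under the isometry is $\w\mapsto\langle\zeta_i(\cdot,\w),\varphi_l\rangle$. By \eqref{eq:basis},
$$
\mean\|\mathbf A\|^2_{H^s}=\sum_{i,l}\gamma_l\,\mean\langle A_i,\varphi_l\rangle^2=\int\|\bzeta(\cdot,\w)\|^2_{H^s}\,S(d\w).
$$
With \eqref{eq:equiv}, this shows that (i) and (ii) are equivalent. Clearly (ii) implies (iii). Finally, (iii) implies (ii) by Lemma \ref{lem:anti}, applied to the variables $\gamma_l^{1/2}\langle A_i,\varphi_l\rangle$ with counting measure.

\emph{Part (c).} If $I_0<\infty$, then
$$
\mean\|\shap^n-\attr\|^2_{L^2(U)}=\int\|\bzeta^n(\cdot,\w)-\bzeta(\cdot,\w)\|^2_{L^2(U)}\,S(d\w).
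$$
For fixed $\w$, consistency gives $\bzeta^n\to\bzeta$ pointwise on $U$, and \eqref{eq:shapbound} gives $|\bzeta^n|\le C|\w|$. So the integrand tends to zero. It is at most $CW(\w)$ by Lemmas \ref{lem:wave} and \ref{lem:shapwave}, and dominated convergence applies.

If $I_0=\infty$, integrate \eqref{eq:fatou} over $U$. Fatou's lemma and \eqref{eq:equiv} give $\mean\|\app^n\|_{L^2(U)}^2\to\infty$, and Lemma \ref{lem:anti} gives divergence in probability.
\end{proof}

\subsection{Attributions of the Posterior}\label{app:post}
\begin{proof}[Proof of Corollary \ref{cor:post}]
The posterior is the law of the same process $F$ under a measure $\prob_{\y}$, whose density with respect to $\prob$ is proportional to $\exp(-\sum_n(y_n-F(\x_n))^2/(2\sigma^2))$. This density is bounded and strictly positive. The two measures thus have the same null sets and the same limits in probability. Finite second moments and mean-square limits pass from $\prob$ to $\prob_{\y}$. This proves the last assertion, and it shows that prior attributions are also posterior attributions.

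Conversely, suppose that $F$ is attributable at $\x$ under $\prob_{\y}$. Then $(G(\bu)-G(\zero)-\mathbf A^\top\bu)/|\bu|\to0$ in probability under $\prob$. Gaussian variables that tend to zero in probability do so in mean square. Applied to differences of the difference quotients, this shows that each $A_i$ lies in $\mathcal G$. Applied to the remainder, it shows that $F$ is attributable under $\prob$.

Finally, taking covariances with $F(\x_n)$ in Definition \ref{def:attr} shows that $k(\cdot,\x_n)$ is attributable, with $attr_i(\x|k(\cdot,\x_n))=\cov(attr_i(\x|F),F(\x_n))$. The attributions and $\y$ are jointly Gaussian by Lemma \ref{lem:basic}, and Gaussian conditioning gives the two formulas.
\end{proof}

\section{Derivations for Specific Models}\label{app:models}
Rescaling the features does not change $f$, and the criteria of Theorem \ref{thm:stationary} do not depend on the size of $U$. We may therefore take all length-scales equal to one.

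\subsection{Radial Kernels}
\begin{proof}[Proof of Corollary \ref{cor:radial}]
The measure $S$ is rotation invariant, and $\psi(\tau)=\int(1-\cos\tau\omega_1)\,dS$.

\emph{Covariance and existence.} Suppose first that $S$ has compact support. Then $k$ is smooth and $\psi(\tau)=O(\tau^2)$. At two points of the path at distance $\tau>0$,
$$
k_{ij}=\psi''(\tau)\frac{h_ih_j}{r^2}+\frac{\psi'(\tau)}{\tau}\Big(\delta_{ij}-\frac{h_ih_j}{r^2}\Big).
$$
The distance between two independent uniform points of the path has density $2(r-\tau)/r^2$ on $[0,r]$. Integration by parts gives
$$
2\int_0^r(r-\tau)\psi''(\tau)\,d\tau=2\psi(r),\qquad 2\int_0^r(r-\tau)\frac{\psi'(\tau)}\tau\,d\tau=V(r).
$$
Substituting in \eqref{eq:kappa} yields \eqref{eq:radial}.

For general $S$, apply this to the restrictions of $S$ to increasing balls, and take traces in \eqref{eq:kappaS} and \eqref{eq:radial}. Monotone convergence gives
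$$
\int|\bzeta(\x,\w)|^2\,dS=2\psi(r)|\balpha|^2+V(r)(1-|\balpha|^2),
$$
with the convention $\infty\cdot0=0$. We have $|\balpha|<1$ exactly when at least two of the $h_i$ are nonzero. Since $\psi$ is bounded, $V(r)$ is finite exactly when
$$
\int_0^\infty\frac{\psi(\tau)}{\tau^2}\,d\tau=\frac\pi2\int|\omega_1|\,dS
$$
is finite. By Theorem \ref{thm:stationary}(a), conditions (i)--(iv) are equivalent. When they hold, \eqref{eq:radial} passes to the limit by dominated convergence.

\emph{Sobolev regularity.} The function $W-1$ is homogeneous of degree one. The average of $W$ over the sphere $|\w|=\xi$ is therefore $1+c\xi$ with $c>0$. So $I_s<\infty$ if and only if $\int|\w|^{2s+1}dS<\infty$, and Theorem \ref{thm:stationary}(b) applies.

\emph{Shapley values.} For $\h\ne\zero$ and $\w$ uniform on the sphere of radius $\xi$,
\begin{equation}\label{eq:sphere}
\mean_{\w}\,\frac{|\w|^2}{(1+|\h^\top\w|)^2}\le\frac{C\xi}{|\h|}.
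\end{equation}
Indeed, the cosine of the angle between $\w$ and $\h$ has a bounded density on $[-\frac12,\frac12]$, and outside this interval the integrand is at most $2\xi/|\h|$.

In Lemma \ref{lem:shapwave}, we have $\bb=\ba$ if $|\ba|<\pi n$. Otherwise, \eqref{eq:shapbound} gives $|\bzeta^n|^2\le Cn\le C|\ba|$. In both cases,
$$
|\bzeta^n(\x,\w)|^2\le\frac{C|\ba|^2}{(1+|\h^\top\w|)^2}+C|\ba| .
$$
The right side is $S$-integrable by \eqref{eq:sphere} and (iv). By dominated convergence, $\bzeta^n(\x,\cdot)\to\bzeta(\x,\cdot)$ in $L^2(S)$, which is the required mean-square convergence.

\emph{Sample paths.} Assume $\int|\w|^{1+\epsilon}dS<\infty$ for some $\epsilon\in(0,1]$. We use Kolmogorov's criterion, in the spirit of \citet{chandra}. It states that a centered GP on an open subset of Euclidean space has a continuous version if, locally, its increments over a distance $d$ have variance $O(d^\epsilon)$ \citep{adler}. This applies to $F$, since $\psi(d)\le Cd$.

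Put $\Gamma(\z,\h)=\int_0^1F(\z+t\h)\,dt$. For $\h\ne\zero$, \eqref{eq:sphere} and dominated convergence show that $\Gamma$ has a mean-square derivative $\Gamma_j$ in $z_j$. Its image under the isometry is $\im\omega_jF_{\w}(\z)\chi(\h^\top\w)$. This function is bounded by $C|\w|/(1+|\h^\top\w|)$, and its gradient in $(\z,\h)$ is bounded by $C|\w|^2/(1+|\h^\top\w|)$. Fix a closed ball of pairs $(\z,\h)$ on which $\h\neq\zero$. By \eqref{eq:sphere}, the squared increment of the function over a distance $d$, averaged over $|\w|=\xi$, is at most
$$
C\xi\min(1,\xi^2d^2)\le C\xi^{1+\epsilon}d^\epsilon .
$$
Integrating against $S$ shows that $\Gamma_j$ has a continuous version on $\{\h\neq\zero\}$. Almost surely, the identity
$$
\Gamma(\z+\tau\e_j,\h)-\Gamma(\z,\h)=\int_0^\tau\Gamma_j(\z+\tau'\e_j,\h)\,d\tau'
$$
holds for all rational $\z$, $\tau$ and $\h\ne\zero$, and hence for all real ones by continuity. On this event, $\Gamma(\cdot,\h)\in C^1$ for every $\h\ne\zero$. Since $G(\bu)=\Gamma(\xb+\h\odot\bu,\h)$, the sample is attributable for every baseline and input. The case $\h=\zero$ is trivial.
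\end{proof}

\subsection{Product Kernels}
\begin{proof}[Proof of Corollary \ref{cor:product}]
To decide whether $I_s$ is finite, it suffices by symmetry to consider frequencies with $\Lambda=|\omega_1|=\omega_{(1)}\ge1$ and $\lambda=|\omega_2|=\omega_{(2)}$. Integrating out the other coordinates gives a factor that is bounded above, and is bounded below when $\lambda\ge1/2$. The range $\lambda<1/2$ contributes at most a constant times the range $1/2\le\lambda\le1$. So $I_s$ is finite exactly when
$$
\int_1^\infty\Lambda^{2s-1-2\nu}\int_{1/2}^\Lambda\Big(1+\frac{\lambda^2}\Lambda\Big)\lambda^{-1-2\nu}\,d\lambda\,d\Lambda<\infty .
$$
The inner integral is $\asymp1+\Lambda^{1-2\nu}$. The condition is therefore $s<\min(\nu,2\nu-\frac12)$, and Theorem \ref{thm:stationary}(b) gives the regularity statement.

If $\nu>1/4$, then $I_0<\infty$, so $\int|\bzeta|^2dS<\infty$ for almost every $\h$. Now $\bzeta$ depends only on $\ba=\h\odot\w$. For any two vectors $\h$ without zero entries, the densities of $\ba$ under $S$ are within constant factors of each other. The integral is thus finite for all such $\h$. Coordinates with $h_j=0$ can be integrated out, which leaves the same problem in a lower dimension, and in dimension one $|\bzeta|\le2$. Hence $F$ is attributable everywhere.

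If $\nu\le1/4$, suppose without loss of generality that $h_1h_2\ne0$. Consider the frequencies with $\omega_1$ large, $|\omega_j|\le1$ for $j\ge3$, and $|\h^\top\w|\le1$. Given the other coordinates, $\omega_2$ ranges over an interval of length $2/|h_2|$ on which $|\omega_2|\asymp\omega_1$. On this set $|\bzeta|\ge c\,\omega_1$. Hence $\int|\bzeta|^2dS\ge c\int^\infty\omega_1^{-4\nu}d\omega_1=\infty$, and Theorem \ref{thm:stationary}(a) applies.
\end{proof}

\subsection{Kernels with Non-Integrable Singularities}\label{app:sharp}
\begin{proof}[Proof of Theorem \ref{thm:general}, converse part]
Let $\int_0^1g=\infty$. Put $g_l=g(2^{-l})$ for $l\ge0$, $g_{-1}=0$, and $d_l=2^{-l}(g_l-g_{l-1})\ge0$. Then
$$
2\sum_{l\ge0}d_l=\sum_{l\ge0}2^{-l}g_l\ge\int_0^1g(r)\,dr=\infty .
$$
Split the indices into consecutive finite blocks on each of which the $d_l$ sum to at least one, and scale the $p$th block down so that its sum is $1/p$. This gives numbers $0\le c_l\le d_l$ with $c_l\to0$ and $\sum_lc_l=\infty$.

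Let $\Phi_0$ be the self-convolution of a nonzero smooth radial bump of small support. It is smooth, radial, positive definite and supported in the open unit ball. Define
$$
k(\x,\x')=\Phi(\x-\x'),\qquad\Phi(\z)=\sum_{l\ge0}c_l2^{-l}\,\Phi_0(2^l\z).
$$
The series converges uniformly and is locally finite away from the origin. So $k$ is a continuous radial kernel that is smooth off the diagonal, and $\Phi$ vanishes for $|\z|\ge1$.

For $2^{-L-1}\le|\z|<2^{-L}$, only the terms with $l\le L$ contribute. Since $\nabla\Phi_0(\zero)=\zero$, we have $|\nabla\Phi_0(\z)|\le C|\z|$, and therefore
$$
|\nabla^2\Phi(\z)|\le C\sum_{l\le L}c_l2^l\le Cg_L\le Cg(|\z|),\qquad
|\nabla\Phi(\z)|\le C\sum_{l\le L}c_l2^{l-L}.
$$
The last sum tends to zero as $L\to\infty$, because $c_l\to0$. Thus $\Phi\in C^1$ and $k\in\mathcal K(g)$. If $S_0$ is the spectral measure of $\Phi_0$, then
$$
\int|\w|\,dS=\Big(\sum_{l\ge0}c_l\Big)\int|\w|\,dS_0=\infty .
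$$
The claim follows from Corollary \ref{cor:radial}, whose proof used only the direct part of Theorem \ref{thm:general}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adler and Taylor(2007)]{adler}
R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem[Aumann and Shapley(1974)]{aumann}
R.~J. Aumann and L.~S. Shapley. \emph{Values of Non-Atomic Games}. Princeton University Press, 1974.

\bibitem[Banerjee and Gelfand(2006)]{banerjee}
S.~Banerjee and A.~E. Gelfand. Bayesian wombling: Curvilinear gradient assessment under spatial process models. \emph{Journal of the American Statistical Association}, 101:1487--1501, 2006.

\bibitem[Belahcen and Mussard(2026)]{belahcen}
A.~Belahcen and S.~Mussard. Aumann-SHAP: The geometry of counterfactual interaction explanations in machine learning. arXiv:2603.14014, 2026.

\bibitem[Butler et~al.(2024)]{butler}
K.~Butler, G.~Feng, and P.~M. Djuri\'c. Explainable learning with Gaussian processes. arXiv:2403.07072, 2024.

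\bibitem[Cairoli and Walsh(1975)]{cairoli}
R.~Cairoli and J.~B. Walsh. Stochastic integrals in the plane. \emph{Acta Mathematica}, 134:111--183, 1975.

\bibitem[Cao and Sheffield(2024)]{cao}
S.~Cao and S.~Sheffield. Fractional Gaussian forms and gauge theory: An overview. arXiv:2406.19321, 2024.

\bibitem[Chandra and Singh(2024)]{chandra}
A.~Chandra and H.~Singh. Rough geometric integration. arXiv:2405.16615, 2024.

\bibitem[Chau et~al.(2023)]{chau}
S.~L. Chau, K.~Muandet, and D.~Sejdinovic. Explaining the uncertain: Stochastic Shapley values for Gaussian process models. arXiv:2305.15167, 2023.

\bibitem[Coutin and Qian(2002)]{coutin}
L.~Coutin and Z.~Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. \emph{Probability Theory and Related Fields}, 122:108--140, 2002.

\bibitem[Da~Costa et~al.(2023)]{dacosta}
N.~Da~Costa, M.~Pf\"ortner, L.~Da~Costa, and P.~Hennig. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886, 2023.

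\bibitem[Golse et~al.(1988)]{golse}
F.~Golse, P.-L. Lions, B.~Perthame, and R.~Sentis. Regularity of the moments of the solution of a transport equation. \emph{Journal of Functional Analysis}, 76:110--125, 1988.

\bibitem[Halder et~al.(2026)]{halder}
A.~Halder, J.~R. Stinziano, and J.~Persi. Bayesian wombling for tracking invasive species. arXiv:2611.10871, 2026.

\bibitem[Henderson(2022)]{henderson}
I.~Henderson. Sobolev regularity of Gaussian random fields. arXiv:2209.02703, 2022.

\bibitem[Lodhia et~al.(2016)]{lodhia}
A.~Lodhia, S.~Sheffield, X.~Sun, and S.~S. Watson. Fractional Gaussian fields: A survey. \emph{Probability Surveys}, 13:1--56, 2016.

\bibitem[McLean(2000)]{mclean}
W.~McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.

\bibitem[Mertens(1980)]{mertens80}
J.-F. Mertens. Values and derivatives. \emph{Mathematics of Operations Research}, 5(4):523--552, 1980.

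\bibitem[Mertens(1988)]{mertens88}
J.-F. Mertens. The Shapley value in the non differentiable case. \emph{International Journal of Game Theory}, 17(1):1--65, 1988.

\bibitem[Owen(1972)]{owen}
G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18(5):64--79, 1972.

\bibitem[Rasmussen and Williams(2006)]{rasmussen}
C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem[Seitz(2022)]{seitz}
S.~Seitz. Integrated gradient attribution for Gaussian processes with non-Gaussian likelihoods. arXiv:2205.12797, 2022 (revised version).

\bibitem[Shapley(1953)]{shapley}
L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem[Stiller et~al.(2026)]{stiller}
J.~Stiller, S.~M. A.~R. Thies, F.~Czaja, and E.~H\"ullermeier. OperatorSHAP: Fast and accurate Shapley value estimation for neural operators. arXiv:2606.28065, 2026.

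\bibitem[Sundararajan et~al.(2017)]{sundararajan}
M.~Sundararajan, A.~Taly, and Q.~Yan. Axiomatic attribution for deep networks. In \emph{International Conference on Machine Learning}, pages 3319--3328, 2017.

\end{thebibliography}
\end{document}
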